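\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}_\delta}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\title{The best rational FEAST filter for two separated half-planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator analogue of FEAST finds unstable eigenvalues with a rational approximation to the function that equals $1/(z+a)$ in the right half-plane and $0$ in the left half-plane. For $a\ge0$ and $\delta>0$, the best uniform approximation of degree $\ell$ on $|\re z|\ge\delta$ is constructed explicitly. It is unique, its error is exactly $1/(2a+(4\ell+2)\delta)$, and its poles are the eigenvalues of a tridiagonal matrix. The Gauss--Legendre filter of Horning and Townsend does not converge in this norm. Over normal operators with spectrum in $|\re z|\ge\delta$, no deterministic algorithm that accesses the operator only through $\ell$ solves with shifts in $|\re z|<\delta$ can lower the worst-case error by more than a factor of two. Finally, let $\tau_\ell$ increase to infinity. Some nonzero bounded analytic replacement for $1/(z+a)$ admits errors $\mathcal O(e^{-\tau_\ell})$ if and only if $\sum\tau_\ell^2/\ell^2<\infty$, so none admits root-exponential convergence.
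\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns rational approximations to the damped spectral projector $\cP(\cL)$, where
\begin{equation}\label{eq:P}
\cP(z)=\begin{cases}(z+a)^{-1},&\re z>0,\\ 0,&\re z<0,\end{cases}\qquad a\ge0.
\end{equation}
Here, $\cL$ is a normal operator on a separable, infinite-dimensional Hilbert space $\cH$. We fix a gap $\delta>0$ and write
\[
\Omega_\pm=\{z:\pm\re z\ge\delta\},\qquad \Omega=\Omega_+\cup\Omega_-,\qquad S=\{z:|\re z|<\delta\}.
\]
Let $\cN$ be the class of normal operators on $\cH$ that have compact resolvent, spectrum $\lambda(\cL)\subset\Omega$, and finitely many eigenvalues in $\Omega_+$. For $\cL\in\cN$, the range of $\cP(\cL)$ is the unstable eigenspace $\cV$. A rational filter $r$ of degree $\ell$ costs $\ell$ shifted solves to apply. Every point of $\Omega$ is an eigenvalue of some member of $\cN$, so the worst-case error of the filter is
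\[
\sup_{\cL\in\cN}\|r(\cL)-\cP(\cL)\|=\|r-\cP\|_\Omega:=\sup_{z\in\Omega}|r(z)-\cP(z)|.
\]

Horning and Townsend introduced \eqref{eq:P} to extend the FEAST eigensolver~\cite{Polizzi} to the stability analysis of differential operators, and they approximated it by a mapped Gauss--Legendre rule~\cite[sec.~7]{HT}. For Hermitian matrices, optimal FEAST filters come from Zolotarev's approximation of the sign function~\cite{GPTV}. In the complex plane, Zolotarev problems have been solved exactly in only a few geometries, such as two disjoint disks~\cite{Starke}, although good filters and quadrature rules can now be computed numerically~\cite{HTr,TWi}. These problems require sets that are disjoint on the Riemann sphere. The half-planes $\Omega_\pm$ are tangent at infinity, which is why \eqref{eq:P} needs a damping factor.

For piecewise analytic functions on tangent continua, Maimeskul~\cite{Mai} proved upper and lower bounds on the rate of rational approximation that match in special cases. There is also a link with Hankel operators. A conformal map of $S$ onto the disk turns $\cP|_{\partial S}$ into a symbol with two logarithmic singularities. For such symbols, Pushnitski and Yafaev~\cite{PY} found the asymptotics of the Hankel singular values, and here their formula reads $1/(4\delta\ell)$. By the theory of Adamyan, Arov, and Krein (AAK)~\cite{AAK}, singular values bound the error from below. However, AAK approximants are in general only meromorphic in $S$, so they do not supply filters. We show that for \eqref{eq:P} the singular values can be found exactly, and that rational functions attain them at every degree.

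To see what is at stake, consider damped advection with a feedback term,
\begin{equation}\label{eq:example}
\cL u=\frac{\delta}{\pi}\frac{du}{dx}-\delta u+\delta\int_{-1}^1u(t)\,dt,\qquad u(-1)=u(1).
\end{equation}
This operator on $L^2([-1,1])$ belongs to $\cN$. Its eigenfunctions are $e^{i\pi kx}$, with eigenvalue $\delta$ for $k=0$ and $-\delta+ik\delta$ for $k\ne0$. For any fixed $a>0$, the Gauss--Legendre filter has operator-norm error above $0.36/\delta$ on this example for all large $\ell$. The filter constructed here has error below $1/(4\delta\ell)$ on all of $\cN$.

Our main results are the following.
\begin{itemize}[leftmargin=*,noitemsep]
\item[(1)] The smallest value of $\|r-\cP\|_\Omega$ over rational functions of degree at most $\ell$ is
\begin{equation}\label{eq:eps}
\epsilon_\ell=\frac{1}{2a+(4\ell+2)\delta}.
\end{equation}
The minimizer is unique and explicit (Theorems~\ref{thm:filter} and~\ref{thm:best}).
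\item[(2)] Suppose that a deterministic algorithm approximates $\cP(\cL)f$ and accesses $\cL$ only through $\ell$ solves with shifts in $S$. Even if it chooses the shifts and right-hand sides adaptively, its worst-case error over $\cN$ is at least $\epsilon_\ell\|f\|/2$ (Theorem~\ref{thm:oracle}).
\item[(3)] Suppose that $(z+a)^{-1}$ may be replaced by any nonzero bounded analytic function on $\Omega_+$. For $\tau_\ell$ increasing to infinity, uniform errors $\mathcal O(e^{-\tau_\ell})$ on $\Omega$ are attainable exactly when $\sum\tau_\ell^2/\ell^2<\infty$ (Theorem~\ref{thm:rates}).
\end{itemize}

Section~\ref{sec:GL} reviews the Gauss--Legendre filter and analyzes it on \eqref{eq:example}. The new filter is constructed in section~\ref{sec:filter} and shown to be optimal in section~\ref{sec:lower}. Section~\ref{sec:other} treats other filters and damping factors.

\section{The Gauss--Legendre filter for the half-plane}\label{sec:GL}
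FEAST is a subspace iteration with $r(\cL)$. When the search space has the same dimension as $\cV$, its convergence is governed by the factor~\cite[sec.~5.1]{HT}
\begin{equation}\label{eq:rho}
\rho(r,\cL)=\frac{\sup\{|r(\lambda)|:\lambda\in\lambda(\cL)\cap\Omega_-\}}{\min\{|r(\lambda)|:\lambda\in\lambda(\cL)\cap\Omega_+\}},
\end{equation}
and $\cV$ is the dominant eigenspace of $r(\cL)$ precisely when $\rho(r,\cL)<1$. For $a>0$, Cauchy's formula gives
\[
\cP(z)=\frac1{2\pi}\int_\R\frac{dy}{(a+iy)(z-iy)}.
\]
Substituting $y=\tan(\pi x/2)$ and using the Gauss--Legendre nodes $x_1>\dots>x_\ell$ and weights $w_1,\dots,w_\ell$ produces the filter of~\cite[sec.~7.1]{HT},\footnote{The formula in~\cite{HT} differs from \eqref{eq:GL} by an overall sign, which has no effect on subspace iteration.}
\begin{equation}\label{eq:GL}
s_\ell(z)=\sum_{k=1}^\ell\frac{c_k}{z-iy_k},\qquad c_k=\frac{w_k(1+y_k^2)}{4(a+iy_k)},\qquad y_k=\tan\frac{\pi x_k}{2}.
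\end{equation}
For fixed $z\in\Omega$ the transformed integrand is continuous on $[-1,1]$, so $s_\ell(z)\to\cP(z)$. The convergence is not uniform, because the outermost residues do not tend to zero.

\begin{proposition}\label{prop:GL}
Fix $a,\delta>0$ and let $\cL$ be the operator in \eqref{eq:example}. For all sufficiently large $\ell$, we have $\|s_\ell(\cL)-\cP(\cL)\|>0.36/\delta$. If $a\ge2\delta$, then also $\rho(s_\ell,\cL)>1$ for all sufficiently large $\ell$.
\end{proposition}
\begin{proof}
The Mehler--Heine formula states that the Legendre polynomials satisfy $P_\ell(\cos(t/\ell))\to J_0(t)$ locally uniformly in $\C$~\cite[Theorem~8.1.1]{Szego}. Let $j_k$ be the $k$th positive zero of $J_0$. Since $w_k=2/((1-x_k^2)P_\ell'(x_k)^2)$, for fixed $k$ we obtain
\[
\ell^2(1-x_k)\to\frac{j_k^2}{2},\qquad \ell^2w_k\to\frac{2}{J_1(j_k)^2},\qquad \frac{y_k}{\ell^2}\to\frac{4}{\pi j_k^2}.
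\]
Hence $|c_1|\to2/(\pi j_1^2J_1(j_1)^2)=0.408\ldots$.

Next, $|c_k|\le Cw_k(1+|y_k|)$ with $C$ depending only on $a$. For $0<\eta<1$, the nodes with $|x_k|\le1-\eta$ contribute $\mathcal O(1)$ to $\sum|c_k|$. The other nodes have total weight $2\eta+o(1)$ and satisfy $|y_k|\le y_1=\mathcal O(\ell^2)$. As $\eta$ is arbitrary, $\sum|c_k|=o(\ell^2)$.

For large $\ell$, choose an eigenvalue $\lambda\in\Omega_-$ of $\cL$ with $|\im\lambda-y_1|\le\delta/2$, so that $|\lambda-iy_1|\le\sqrt5\,\delta/2$. All other poles are at distance at least $y_1-y_2-\delta/2$ from $\lambda$, and this grows like $\ell^2$. Therefore,
\[
|s_\ell(\lambda)|\ge\frac{2|c_1|}{\sqrt5\,\delta}-o(1)>\frac{0.36}{\delta}
\]
for large $\ell$. The first claim follows from $\cP(\lambda)=0$. The second follows from $s_\ell(\delta)\to1/(a+\delta)\le1/(3\delta)$.
\end{proof}

Horning and Townsend warn that eigenvalues near a node, or near the imaginary axis at high frequency, may cause trouble and call for a larger search space~\cite[sec.~7.2]{HT}. Proposition~\ref{prop:GL} shows that adding nodes need not help, even for one fixed operator with a spectral gap.

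\section{A filter with circular error curves}\label{sec:filter}
Best approximations in the complex plane often have errors of nearly constant modulus on the boundary~\cite{Starke,Tref81}. We look for a filter whose error has exactly constant modulus on both lines of $\partial S$.

Set $\alpha=a/(2\delta)$ and $\beta_0=1/(4(\alpha+1))$. For $n\ge1$, define $\beta_n$ and $\gamma_n>0$ by
\begin{equation}\label{eq:coef}
\beta_n=\frac{\alpha}{4(n+\alpha)(n+\alpha+1)},\qquad
\gamma_n^2=\frac{n(n+2\alpha)\,\bigl(4(n+\alpha)^2-1\bigr)}{16(n+\alpha)^2}.
\end{equation}
The poles of the filter come from the real tridiagonal matrix
\begin{equation}\label{eq:M}
M_\ell=\begin{pmatrix}\beta_0&\gamma_1&&\\-\gamma_1&\beta_1&\ddots&\\&\ddots&\ddots&\gamma_{\ell-1}\\&&-\gamma_{\ell-1}&\beta_{\ell-1}\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:filter}
Let $a\ge0$, $\delta>0$, and $\ell\ge0$. The eigenvalues $z_1,\dots,z_\ell$ of $2\delta M_\ell$ are distinct and satisfy $0<\re z_k\le\delta/2$. The rational function
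\begin{equation}\label{eq:r}
r_\ell(z)=\epsilon_\ell\prod_{k=1}^\ell\frac{z+2\delta+z_k}{z-z_k}
\end{equation}
satisfies
\begin{equation}\label{eq:err}
r_\ell(z)-\frac1{z+a}=\epsilon_\ell\,\frac{z-2\delta-a}{z+a}\prod_{k=1}^\ell\frac{z-2\delta+z_k}{z-z_k}.
\end{equation}
Consequently, $|r_\ell-\cP|\le\epsilon_\ell$ on $\Omega$, with equality at every point of $\partial S$.
\end{theorem}

The substitution $z\mapsto2\delta z$ replaces $(a,\delta)$ by $(\alpha,1/2)$ and rescales $\cP$, $r_\ell$, and $\epsilon_\ell$ by a common factor. In the lemmas and proofs of sections~\ref{sec:filter} and~\ref{sec:lower} we therefore take $\delta=1/2$, so that $\alpha=a$ and $\epsilon_n=1/(2n+2a+1)$.

\subsection{A difference equation for the denominator}
The polynomials $q_n(z)=\det(zI-M_n)$ are real and monic. They satisfy $q_0=1$, $q_1=z-\beta_0$, and
\begin{equation}\label{eq:rec}
q_{n+1}=(z-\beta_n)q_n+\gamma_n^2q_{n-1},\qquad n\ge1.
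\end{equation}
They are also eigenfunctions of an operator built from two reflections. We prove this with the anticommutator method that Tsujimoto, Vinet, and Zhedanov used for the Bannai--Ito polynomials~\cite{TVZ}. The relations \eqref{eq:anti} below are a form of their Bannai--Ito algebra.

\begin{lemma}\label{lem:diff}
Let $\delta=1/2$, $a\ge0$, and $\theta_n=(-1)^n(2n+2a+1)$. For all $n\ge0$,
\begin{equation}\label{eq:diff}
(z+a)\,q_n(-1-z)+(a+1-z)\,q_n(1-z)=\theta_nq_n(z).
\end{equation}
\end{lemma}
\begin{proof}
Both sides are continuous in $a\ge0$, so we may assume $a>0$. Define operators on polynomials by
\[
(Ap)(z)=(z+a)p(-1-z),\qquad(Bp)(z)=(a+1-z)p(1-z),\qquad(Zp)(z)=zp(z),
\]
and put $T=A+B$. Then
\[
Tz^n=(-1)^n\bigl[(z+a)(z+1)^n-(z-a-1)(z-1)^n\bigr]=\theta_nz^n+\text{lower-order terms}.
\]
The $\theta_n$ are distinct, so there is a unique monic $p_n$ of degree $n$ with $Tp_n=\theta_np_n$. It suffices to show that the $p_n$ obey the recurrence for the $q_n$.

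Write $\{X,Y\}=XY+YX$. Direct substitution gives
\[
\{Z,A\}=-A,\quad\{Z,B\}=B,\quad A^2=(Z+a)(a-1-Z),\quad B^2=(Z+a)(a+1-Z).
\]
Thus $\{Z,T\}=B-A$, and
\begin{equation}\label{eq:anti}
\{T,\{T,Z\}\}=2(B^2-A^2)=4(Z+a),\qquad\{Z,\{Z,T\}\}=T.
\end{equation}

Expand $Zp_n=\sum_mZ_{mn}p_m$. For $m\ne n$, the first relation in \eqref{eq:anti} says that $((\theta_m+\theta_n)^2-4)Z_{mn}=0$. Now $|\theta_m+\theta_n|$ exceeds $2$ when $m-n$ is even, and it equals $2|m-n|$ when $m-n$ is odd. Hence $Z_{mn}=0$ for $|m-n|>1$. For $m=n$, the same relation gives $Z_{nn}=a/(\theta_n^2-1)=\beta_n$.

Since the $p_n$ are monic, $Z_{n+1,n}=1$. Write $Z_{n-1,n}=-\kappa_n$, with $\kappa_0=0$. The $(n,n)$ entry of the second relation in \eqref{eq:anti} is
\[
\theta_n=2\sum_m(\theta_m+\theta_n)Z_{nm}Z_{mn}=4\theta_n\beta_n^2+4(-1)^n(\kappa_{n+1}-\kappa_n).
\]
With $s=n+a$ and $h(s)=s^2/4+a^2/(16s^2)$, this becomes
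\[
\kappa_{n+1}-\kappa_n=(2s+1)\left(\frac14-\frac{a^2}{16s^2(s+1)^2}\right)=h(s+1)-h(s).
\]
Therefore $\kappa_n=h(n+a)-h(a)=\gamma_n^2$, and $p_n=q_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Let $\xi=(\xi_0,\dots,\xi_{\ell-1})$ be a unit eigenvector of $M_\ell$ for $z_k$. The off-diagonal part of $M_\ell$ is skew-symmetric, so $\re z_k=\sum\beta_n|\xi_n|^2$. We have $0\le\beta_n\le1/4$ and $\beta_0>0$. Also, $\xi_0\ne0$ because no $\gamma_n$ vanishes. Thus $0<\re z_k\le1/4$.

By \eqref{eq:r} and \eqref{eq:diff},
\begin{equation}\label{eq:rq}
r_\ell(z)=\frac{q_\ell(-1-z)}{\theta_\ell\,q_\ell(z)},\qquad
\frac1{z+a}-r_\ell(z)=\frac{(a+1-z)\,q_\ell(1-z)}{\theta_\ell\,(z+a)\,q_\ell(z)},
\end{equation}
and the second identity is \eqref{eq:err}.

Because $q_\ell$ is real, we may replace $z_k$ by $\bar z_k$ in the numerators of \eqref{eq:r} and \eqref{eq:err}. In each factor of \eqref{eq:r}, the pole then lies outside $\Omega_-$ and the zero is its mirror image in $\partial\Omega_-$. Such a factor has modulus $1$ on $\partial\Omega_-$ and at most $1$ on $\Omega_-$. The same holds for each factor of \eqref{eq:err} with respect to $\Omega_+$. This proves the error bound.

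To see that the $z_k$ are distinct, let $G=-Aq_\ell/Bq_\ell$, so that $G-1=-\theta_\ell q_\ell/Bq_\ell$. The zeros of $Aq_\ell$ have real part at most $0$, and those of $Bq_\ell$ have real part at least $3/4$. Hence every partial fraction of $G'/G$ has positive real part at $z_k$. It follows that $G'(z_k)\ne0$, so $z_k$ is a simple zero of $q_\ell$.
\end{proof}

\subsection{Using the filter in FEAST}
Since the poles are simple, $r_\ell(\cL)$ can be applied with $\ell$ independent solves, as in Algorithm~\ref{alg}. Dropping the term $\epsilon_\ell F$ leaves an ordinary quadrature rule, whose error is at most $2\epsilon_\ell$.

\begin{algorithm}[t]
\textbf{Input:} $\cL\in\cN$, $\delta>0$, $a\ge0$, $\ell\ge1$, and a quasimatrix $F$ with columns in the domain of $\cL$.
\begin{algorithmic}[1]
\STATE Compute the eigenvalues $z_1,\dots,z_\ell$ of $2\delta M_\ell$ from \eqref{eq:coef} and \eqref{eq:M}.
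\STATE Set $d_k=-2\epsilon_\ell(z_k+\delta)\prod_{j\ne k}(z_k+z_j+2\delta)/(z_k-z_j)$ for each $k$.
\STATE Solve $(z_k\cI-\cL)G_k=F$ for each $k$.
\end{algorithmic}
\textbf{Output:} $r_\ell(\cL)F=\epsilon_\ell F+\sum_{k=1}^\ell d_kG_k$.
\caption{Approximate spectral projection with the filter $r_\ell$.}\label{alg}
\end{algorithm}

Let $\Lambda$ be the largest value of $|\lambda+a|$ over the unstable eigenvalues of $\cL\in\cN$. Theorem~\ref{thm:filter} gives
\begin{equation}\label{eq:factor}
\rho(r_\ell,\cL)\le\frac{\epsilon_\ell\Lambda}{1-\epsilon_\ell\Lambda}\qquad\text{whenever }\epsilon_\ell\Lambda<1.
\end{equation}
For \eqref{eq:example}, the right-hand side is $(a+\delta)/(a+(4\ell+1)\delta)$, which is less than $1$ for every $\ell\ge1$.

\section{Optimality of the filter}\label{sec:lower}
The lower bounds follow the AAK method~\cite{AAK}, in which the error is tested against functions that cancel the poles of the approximant. In our problem the singular vectors of the underlying Hankel operator can be written down, so we can give the argument directly.

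\subsection{An orthonormal system on the boundary of the strip}
Keep $\delta=1/2$ and let $(u,v)=\int_{\partial S}\bar uv\,|dz|$ be the inner product of $L^2(\partial S)$. Define
\[
\phi(z)=\Gamma\!\left(\frac{a+2+z}{2}\right)\Gamma\!\left(\frac{a+1-z}{2}\right),\qquad v_n=\frac{q_n\phi}{\|q_n\phi\|}.
\]
The function $\phi$ is analytic and nonzero on $\overline S$. By Stirling's formula, it decays exponentially there as $|\im z|\to\infty$. Let $\mathcal U$ be the space of polynomial multiples of $\phi$.

\begin{lemma}\label{lem:bessel}
The functions $v_0,v_1,\dots$ are orthonormal. If $u\in\mathcal U$ and $r$ is a rational function such that $ru$ has no poles in $\overline S$, then
\begin{equation}\label{eq:bessel}
\|(\cP-r)u\|^2\ge\sum_{n\ge0}\epsilon_n^2\,|(v_n,u)|^2.
\end{equation}
If equality holds with $u=v_\ell$, then $r=r_\ell$.
\end{lemma}
\begin{proof}
On $\re z=-1/2$ we have $\bar z=-1-z$, so $\phi=|\Gamma((a+2+z)/2)|^2$ is real. On $\re z=1/2$ we have $\bar z=1-z$, so $\phi/(z+a)=\frac12|\Gamma((a+z)/2)|^2$ is real. Let $\sigma$ be the sign of $\re z$. Multiplying \eqref{eq:rq} by $q_n\phi$ now shows that, on both lines,
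\begin{equation}\label{eq:schmidt}
(\cP-r_n)\,v_n=\theta_n^{-1}\sigma\,\overline{v_n}.
\end{equation}

If $F$ is analytic on $\overline S$ and decays exponentially there, then $\int_{\partial S}\sigma F\,|dz|=0$ by Cauchy's theorem. Taking $F=r_nv_nu$ and using \eqref{eq:schmidt}, we find that
\begin{equation}\label{eq:hankel}
\int_{\partial S}\sigma\,\cP\,v_nu\,|dz|=\theta_n^{-1}(v_n,u),\qquad u\in\mathcal U.
\end{equation}
For $u=v_m$ the left-hand side is symmetric in $m$ and $n$. Taking moduli gives $\epsilon_n|(v_n,v_m)|=\epsilon_m|(v_n,v_m)|$, so $(v_n,v_m)=0$ when $m\ne n$.

Next, take $F=ruv_n$ and subtract from \eqref{eq:hankel} to obtain
\[
\bigl(\sigma\overline{v_n},\,(\cP-r)u\bigr)=\theta_n^{-1}(v_n,u).
\]
The functions $\sigma\overline{v_n}$ are orthonormal, so \eqref{eq:bessel} is Bessel's inequality. If equality holds with $u=v_\ell$, then $(\cP-r)v_\ell=\theta_\ell^{-1}\sigma\overline{v_\ell}$. Comparison with \eqref{eq:schmidt} gives $r=r_\ell$.
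\end{proof}

\subsection{Best uniform approximation}
Only the poles inside the strip are counted in the next theorem, and the error is measured only on the two lines.

\begin{theorem}\label{thm:best}
Let $a\ge0$, $\delta>0$, and $\ell\ge0$. If $r\ne r_\ell$ is a rational function with at most $\ell$ poles in $S$, counting multiplicities, then $\sup_{\partial S}|r-\cP|>\epsilon_\ell$. In particular,
\[
\min_{\deg r\le\ell}\|r-\cP\|_\Omega=\frac{1}{2a+(4\ell+2)\delta},
\]
and $r_\ell$ is the only minimizer.
\end{theorem}
\begin{proof}
Suppose that $r$ has at most $\ell$ poles in $S$ and that $|r-\cP|\le\epsilon_\ell$ on $\partial S$. Then $r$ has no poles on $\partial S$. Let $q$ be the monic polynomial whose zeros are the poles of $r$ in $S$, and put $u=q\phi/\|q\phi\|$. This is a unit vector in $\spn(v_0,\dots,v_\ell)$, and Lemma~\ref{lem:bessel} gives
\[
\epsilon_\ell^2\ge\|(\cP-r)u\|^2\ge\sum_{n=0}^\ell\epsilon_n^2|(v_n,u)|^2\ge\epsilon_\ell^2.
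\]
Equality holds throughout. Since $\epsilon_n>\epsilon_\ell$ for $n<\ell$, the function $u$ is a multiple of $v_\ell$. The last assertion of Lemma~\ref{lem:bessel} yields $r=r_\ell$. The value of the minimum follows from Theorem~\ref{thm:filter}.
\end{proof}

Taking $a=0$, $\delta=1/2$, and $w=1/z$ gives a statement about compact sets.

\begin{corollary}\label{cor:disks}
Let $f(w)=w$ on the disk $|w-1|\le1$ and $f(w)=0$ on the tangent disk $|w+1|\le1$. The best uniform approximation to $f$ on the union of the disks by rational functions of degree at most $\ell$ has error exactly $1/(2\ell+1)$.
\end{corollary}

\subsection{Adaptive shifts and right-hand sides}
Theorem~\ref{thm:best} concerns a filter that is chosen before $\cL$ is known. Adaptive rational Krylov methods instead fit the poles and weights to the problem. The next lemma gives one spectral measure that is difficult for all such choices at once.

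\begin{lemma}\label{lem:measure}
Let $\ell\ge1$ and let $\mu$ be the probability measure $\frac1{2\ell}\sum_{n=0}^{2\ell-1}|v_n|^2\,|dz|$ on $\partial S$. Every rational function $r$ with at most $\ell$ poles in $S$ and none on $\partial S$ satisfies $\|\cP-r\|_{L^2(\mu)}\ge\epsilon_\ell/2$.
\end{lemma}
\begin{proof}
Cancelling the poles of $r$ in $S$ imposes at most $\ell$ linear conditions on $\spn(v_0,\dots,v_{2\ell-1})$. This span therefore contains orthonormal functions $u_1,\dots,u_\ell$ such that no $ru_j$ has a pole in $\overline S$. The sum of squared moduli is the same for every orthonormal basis of the span, so $\sum_j|u_j|^2\le\sum_{n<2\ell}|v_n|^2$ pointwise.

Put $t_n=\sum_j|(v_n,u_j)|^2$. Then $0\le t_n\le1$ and $\sum_{n<2\ell}t_n=\ell$. By Lemma~\ref{lem:bessel} and the monotonicity of $\epsilon_n$,
\[
2\ell\,\|\cP-r\|_{L^2(\mu)}^2\ge\sum_{j=1}^\ell\|(\cP-r)u_j\|^2\ge\sum_{n=0}^{2\ell-1}t_n\epsilon_n^2\ge\sum_{n=\ell}^{2\ell-1}\epsilon_n^2.
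\]
Since $\epsilon_n^2\ge\epsilon_n\epsilon_{n+1}=(\epsilon_n-\epsilon_{n+1})/2$, the last sum is at least $(\epsilon_\ell-\epsilon_{2\ell})/2=\ell\epsilon_\ell\epsilon_{2\ell}\ge\ell\epsilon_\ell^2/2$.
\end{proof}

The measure $\mu$ arises from a differential operator. The Fourier transform identifies multiplication by $z$ on $L^2(\partial S)$ with $\cL_0=\mathrm{diag}(d/dx+\delta,\,d/dx-\delta)$ on $L^2(\R)^2$. Thus, for each $\ell\ge1$, there is one unit function $f$ with $\|\cP(\cL_0)f-r(\cL_0)f\|\ge\epsilon_\ell/2$ for every filter $r$ of degree at most $\ell$. This holds even if $r$ is chosen at random or with full knowledge of $f$.

We now return to $\cN$ and allow arbitrary right-hand sides. An \emph{$\ell$-solve algorithm} is a deterministic procedure that is given $a$, $\delta$, and $f\in\cH$. For $k=1,\dots,\ell$, it selects a shift $\zeta_k\in S$ and a function $b_k\in\cH$, and it receives $(\zeta_k\cI-\cL)^{-1}b_k$. It then returns some $y\in\cH$. Each choice may depend in any way on the earlier answers, but there is no other access to $\cL$.\footnote{The strip $S$ is the set of shifts that lie in the resolvent set of every member of $\cN$. A Rayleigh--Ritz projection onto computed solutions needs no extra access, since $x=(\zeta\cI-\cL)^{-1}b$ satisfies $\cL x=\zeta x-b$.}

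\begin{theorem}\label{thm:oracle}
Let $a\ge0$, $\delta>0$, $\ell\ge1$, and $\|f\|=1$. For every $\ell$-solve algorithm, there is an $\cL\in\cN$ on which the output satisfies $\|\cP(\cL)f-y\|\ge\epsilon_\ell/2$. The output $y=r_\ell(\cL)f$ has error at most $\epsilon_\ell$ for every $\cL\in\cN$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:filter}. For the lower bound we use a resisting oracle in the manner of Nemirovsky~\cite{Nem}. On $X=L^2(\mu)\oplus\C^{\ell+1}$, let $\mathcal M(u,c)=(zu,-\delta c)$. Let $e_1,\dots,e_{\ell+1}$ be the standard basis of $\C^{\ell+1}$. Once $k$ shifts have been selected, put
\[
\mathcal Q_k=\Bigl\{p(z)\big/\textstyle\prod_{j\le k}(\zeta_j-z):\deg p\le k\Bigr\},\qquad X_k=\mathcal Q_k\oplus\spn(e_1,\dots,e_k).
\]
We maintain a finite-dimensional subspace $W\subset\cH$ and a linear isometry $U:W\to X$ such that $UW\subset X_k$ after $k$ solves. Initially, $W=\spn(f)$ and $Uf=(1,0)$.

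Consider the $k$th request. If $b_k\notin W$, we adjoin to $W$ the normalized component of $b_k$ orthogonal to $W$ and let $U$ map it to $(0,e_k)$. This keeps $U$ isometric, because $(0,e_k)\perp X_{k-1}$. Now $\xi_k=(\zeta_k-\mathcal M)^{-1}Ub_k$ lies in $X_k$. If $\xi_k\notin UW$, we adjoin any unit vector of $W^\perp$ and map it to the normalized component of $\xi_k$ orthogonal to $UW$. We answer the request with $U^{-1}\xi_k$. At the end, the output $y$ is adjoined in the same way as a right-hand side, using $e_{\ell+1}$. Then $Uy=(r,c)$ for some $r\in\mathcal Q_\ell$.

It remains to find an $\cL\in\cN$ that gives these answers. The Richter--Tchakaloff theorem states that the integrals of finitely many integrable functions against a positive measure are reproduced by a finitely supported positive measure on the same space~\cite{BT}. Hence there is a finitely supported $\mu'$ on $\partial S$ that induces the same inner product as $\mu$ on $\mathcal Q_\ell+\spn(\cP)$. So $U$ is also an isometry into the finite-dimensional space $X'=L^2(\mu')\oplus\C^{\ell+1}$. Extend it to a unitary map from a subspace $W'\supset W$ onto $X'$.

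Define $\cL=U^{-1}\mathcal MU$ on $W'$. On $W'^\perp$, let $\cL$ be self-adjoint with an orthonormal eigenbasis and simple eigenvalues $-\delta-1,-\delta-2,\dots$. Then $\cL\in\cN$. The first component of each equation $(\zeta_k-\mathcal M)\xi_k=Ub_k$ is an identity of rational functions, so the equation remains true in $X'$. The algorithm therefore returns $y$ when it is run on $\cL$. By Lemma~\ref{lem:measure},
\[
\|\cP(\cL)f-y\|=\|(\cP-r,-c)\|_{X'}\ge\|\cP-r\|_{L^2(\mu')}=\|\cP-r\|_{L^2(\mu)}\ge\epsilon_\ell/2.\qedhere
\]
\end{proof}

\section{Other filters and damping factors}\label{sec:other}
The factor $(z+a)^{-1}$ in \eqref{eq:P} is a design choice, and one may hope to do much better with a different target. This section determines what can be gained.

\subsection{A limit on amplification}
The following is a form of Bode's integral constraint in control theory~\cite{FL}. We include its short proof.

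\begin{lemma}\label{lem:bode}
If $r$ is rational of degree at most $\ell$ and $|r|\le1$ on $\Omega_-$, then
\[
\int_\R\log^+|r(\delta+iy)|\,dy\le4\pi\delta\ell.
\]
\end{lemma}
\begin{proof}
The poles $p_k$ of $r$ are finite and satisfy $\re p_k>-\delta$. Let $p_k^*=-2\delta-\bar p_k$. The function $r(z)\prod_k(z-p_k)/(z-p_k^*)$ is bounded and analytic on $\re z\ge-\delta$. Its modulus is at most $1$ on the boundary, and hence throughout. In this half-plane $|z-p_k^*|\ge|z-p_k|$, so
\[
\log^+|r(z)|\le\sum_k\log\left|\frac{z-p_k^*}{z-p_k}\right|.
\]
For $s,t\ge0$ we have $\frac12\int_\R\log\frac{y^2+s^2}{y^2+t^2}\,dy=\pi(s-t)$. The integral of the $k$th term over $\re z=\delta$ is therefore $\pi(3\delta+\re p_k-|\delta-\re p_k|)\le4\pi\delta$.
\end{proof}

Suppose that a filter of degree $\ell$ achieves $\rho(r,\cL)\le1/2$ for every $\cL\in\cN$ with a single unstable eigenvalue lying on the segment $\delta+i[-Y,Y]$. After scaling so that $\sup_{\Omega_-}|r|=1$, we have $|r|\ge2$ on the segment. Lemma~\ref{lem:bode} then forces $\ell\ge Y\log2/(2\pi\delta)$. By \eqref{eq:factor}, the filter $r_\ell$ achieves this convergence factor once $\ell\ge3(Y+a+\delta)/(4\delta)$. For $Y\ge a+\delta$, its degree is thus within an absolute constant factor of the least possible, whatever function a competing filter approximates.

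\subsection{The attainable convergence rates}
Let $\mathcal G$ be the set of functions $g\not\equiv0$ that are bounded and continuous on $\Omega_+$ and analytic in its interior. For $g\in\mathcal G$, let $\cP_g$ equal $g$ on $\Omega_+$ and $0$ on $\Omega_-$, and define
\[
E_\ell(g)=\inf_{\deg r\le\ell}\|r-\cP_g\|_\Omega.
\]
Faster decay of $g$ shortens the part of the strip that the poles must cover, but analyticity limits that decay. The balance gives a criterion that resembles Beurling's quasianalyticity condition for polynomial approximation on an interval (see~\cite{BNS}), with the logarithm of the error squared.

\begin{theorem}\label{thm:rates}
Let $\delta>0$ and let $0<\tau_1\le\tau_2\le\cdots$ tend to infinity. There is a $g\in\mathcal G$ with $E_\ell(g)=\mathcal O(e^{-\tau_\ell})$ if and only if
\begin{equation}\label{eq:series}
\sum_{\ell=1}^\infty\frac{\tau_\ell^2}{\ell^2}<\infty.
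\end{equation}
When \eqref{eq:series} holds, $g$ can be chosen to have no zeros in $\Omega_+$.
\end{theorem}
\begin{proof}
By scaling, we may take $\delta=1$. For $j\ge0$, let $n_j$ be the least $\ell$ with $\tau_\ell>2^j$. Then
\[
\sum_{j\ge0}4^j\sum_{\ell\ge n_j}\ell^{-2}=\sum_{\ell\ge1}\ell^{-2}\sum_{j:\,2^j<\tau_\ell}4^j.
\]
The inner sum on the left lies between $1/n_j$ and $2/n_j$. The inner sum on the right lies between $\tau_\ell^2/4$ and $4\tau_\ell^2/3$ when $\tau_\ell>1$. Hence \eqref{eq:series} is equivalent to
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}4^j/n_j<\infty.
\end{equation}

\emph{Necessity.} After multiplying $g$ by a small constant, we may assume that $|g|\le1$ and $E_\ell(g)<e^{-\tau_\ell}/2$ for all $\ell\ge1$. Put $\omega(y)=-\log|g(1+iy)|\ge0$. A nonzero bounded analytic function in a half-plane has a convergent logarithmic integral~\cite[Ch.~II]{Garnett}, that is,
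\[
I=\int_\R\frac{\omega(y)}{1+y^2}\,dy<\infty.
\]
Let $F_j=\{y:\omega(y)\le2^{j-1}\}$. Choose $r$ of degree at most $n_j$ with $\|r-\cP_g\|_\Omega\le\eta$, where $\eta=e^{-2^j}/2$. Then $|r/\eta|\le1$ on $\Omega_-$, while for $y\in F_j$,
\[
|r(1+iy)|/\eta\ge2e^{2^{j-1}}-1\ge e^{2^{j-1}}.
\]
Lemma~\ref{lem:bode} bounds the Lebesgue measure of $F_j$ by $|F_j|\le8\pi n_j2^{-j}$. Among sets of a given measure, a centered interval maximizes the integral of $(1+y^2)^{-1}$, so
\[
\int_{\R\setminus F_j}\frac{dy}{1+y^2}\ge2\arctan\frac{2^j}{4\pi n_j}.
\]
For each $y$, the sum of $2^{j-1}$ over those $j$ with $y\notin F_j$ is at most $2\omega(y)$. Multiplying the last display by $2^{j-1}$ and summing gives
\[
\sum_{j\ge0}2^j\arctan\frac{2^j}{4\pi n_j}\le2I<\infty.
\]
The arguments of the arctangents must tend to zero, and \eqref{eq:dyadic} follows.

\emph{Sufficiency.} Put $Y_j=2^{-j}n_j/9$. By \eqref{eq:dyadic}, $\sum2^j/Y_j<\infty$, so there is a $j_0$ with $Y_j\ge1$ for all $j\ge j_0$. The product
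\[
g(z)=(1+z)^{-2}\prod_{j\ge j_0}(1+z/Y_j)^{-2^{j+1}}
\]
is analytic and has no zeros in $\re z>-1$. For $\re z\ge-1/2$, the $j$th factor has modulus at most $\exp(2^{j+1}/Y_j)$, so $|g(z)|\le C|1+z|^{-2}$ there. On the imaginary axis every factor has modulus at most $1$, and the $j$th factor gives
\begin{equation}\label{eq:tail}
|g(iy)|\le\frac{e^{-2^{j+1}}}{1+y^2},\qquad|y|\ge3Y_j,\quad j\ge j_0.
\end{equation}

By Cauchy's formula, $\cP_g(z)=\frac1{2\pi}\int_\R g(iy)(z-iy)^{-1}\,dy$ for $z\in\Omega$. The integrand is analytic in the strip $|\im y|<1/2$ and tends to zero uniformly at its ends. Its $L^1$ norms on horizontal lines in this strip are bounded by a constant $C_1$ that is independent of $z\in\Omega$. Under these conditions, the trapezoidal rule with step $h$ has error at most $2C_1/(e^{\pi/h}-1)$~\cite[Theorem~5.1]{TWe}.

For $j\ge j_0$, take $h=2^{-j}$ and $K=\lceil n_j/3\rceil$, and set
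\[
r(z)=\frac h{2\pi}\sum_{|k|\le K}\frac{g(ikh)}{z-ikh}.
\]
Since $n_j\ge9$, the degree of $r$ is at most $2K+1\le n_j$. Since $Kh\ge3Y_j$ and $|z-ikh|\ge1$, the bound \eqref{eq:tail} shows that the omitted terms sum to at most $e^{-2^{j+1}}/2$. Also, $\pi/h>2^{j+1}$. Hence $E_{n_j}(g)\le C_2e^{-2^{j+1}}$ with $C_2$ independent of $j$.

Every $\ell\ge n_{j_0}$ satisfies $n_j\le\ell<n_{j+1}$ for some $j\ge j_0$. Then $\tau_\ell\le2^{j+1}$, and so $E_\ell(g)\le E_{n_j}(g)\le C_2e^{-\tau_\ell}$.
\end{proof}

Theorem~\ref{thm:rates} shows that no damping factor admits errors $\mathcal O(e^{-c\sqrt\ell})$ with $c>0$, let alone geometric convergence. On the other hand, the rate $\exp(-\sqrt\ell/\log\ell)$ is attained by a normalized infinite product of factors like the one in \eqref{eq:P}. This does not conflict with the bound on $\rho$ above, because such a product is itself very small at unstable eigenvalues of high frequency.

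\section*{Conclusions}
For normal operators whose spectrum avoids the strip $|\re z|<\delta$, the damped half-plane projector has a unique best rational filter of each degree. Its worst-case error is $1/(2a+(4\ell+2)\delta)$, and its nodes come from one tridiagonal eigenvalue problem. Deterministic adaptive use of $\ell$ solves with shifts in the strip gains at most a factor of two. Other damping factors permit faster uniform convergence, but never a root-exponential rate.

The lower bounds rely on spectra that run along vertical lines, as in advection and wave problems. They do not apply when $\cL$ is known to be self-adjoint or sectorial, or when the algorithm can also use $\cL^*$. All statements are in exact arithmetic. We have not determined the best constant between $1/2$ and $1$ in Theorem~\ref{thm:oracle}.

\end{document}
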